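# Width against degree decides Gaussian adjacency equivalence in deep graph networks with bounded messages

Claude

*Autonomous unpublished manuscript*

**Significance.** Precise theories of learning on random graphs replace the sparse adjacency matrix by a Gaussian one. Training could defeat this replacement, because it can tune a network to individual edges. We prove that it does not, for Lipschitz networks of fixed depth that send bounded messages through the centered adjacency matrix of a sparse graph, provided the message dimension is small compared with the degree. For this class of networks the condition is sharp.

**Abstract.** We study nonlinear graph neural networks, with all layers trained, on the contextual stochastic block model with $N$ nodes and average degree $d=o(N)$. The networks have fixed depth and Lipschitz node updates, and they aggregate with the centered adjacency matrix. Their messages have dimension $k$, norm at most $B$, and bounded root mean square. We prove that if $kB^2/d\to0$, whatever some weights achieve on the graph is achieved, up to a vanishing error, by some weights on a spiked Gaussian matrix, and conversely. The two models therefore share their optimal training loss, their free energy, and their attainable pairs of bounded Lipschitz training and test risks. Neither convexity nor a bound on the number of parameters is needed, and $d$ may grow arbitrarily slowly. Whenever $kB^2/d$ stays away from zero and the graph carries signal, the equivalence fails for some trained network in the class. As an application, in the equivalence regime deep nonlinear graph convolution networks behave identically under homophily and heterophily once the sign of the self-loop is reversed.

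---

In the weak-signal regime of the contextual stochastic block model (CSBM) [2], edge noise is as strong as the community signal and does not average out. Shi, Pan, Hu and Dokmanić [1] obtained learning curves in this regime by substituting a spiked Gaussian matrix for the graph. They conjectured that the substitution is exact for polynomial filters with a ridge-trained linear readout when $d\to\infty$ and $d/N\to0$. They also proposed it as a route to a theory of deep graph neural networks (GNNs). Later replica calculations rely on the same substitution [3, 4].

The networks one would like to understand are harder than linear filters. They reuse one graph between nonlinear layers, and every layer is trained on that graph. With a number of features proportional to $N$, the first layer alone has order $kN$ parameters. The trained messages can then depend strongly on the edges that carry them, so a central limit theorem for fixed weights does not apply.

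We determine when the substitution survives training. For Lipschitz networks of fixed depth on the centered adjacency matrix, with messages of dimension $k$ and norm at most $B$, the controlling parameter is
$$\kappa=\frac{kB^2}{d}.$$
If $\kappa\to0$ and $d/N\to0$, the whole landscape of attainable outcomes is the same in both models. If $\kappa$ stays away from zero, a network in the class can tell the models apart. Optimization over arbitrarily many parameters thus leaves the threshold where it is for fixed weights.

The proof compares the two models through a free energy with many temperatures, one for each scale in the covariance spectrum of the messages.

### Outline

Section 1 explains where $\kappa$ comes from. Section 2 states the equivalence and its converse, and Section 3 applies the equivalence to heterophily and self-loops. Section 4 discusses earlier work and limitations. Section 5 proves the underlying random matrix theorem from three lemmas, and Section 6 concludes. The appendices contain the remaining proofs.

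## 1. Motivation: when can a network see that the graph is binary?

Choose $k$ disjoint groups of $N/(kB^2)$ nodes, and let each node of group $g$ send $B$ times the $g$th basis vector. The messages have unit root mean square. After aggregation, a node knows its number of neighbors in each group. These counts have mean about $1/\kappa$. They look Gaussian when $\kappa$ is small and are visibly integers when $\kappa$ is of order one.

So $\kappa\to0$ is needed even without training. The difficulty is sufficiency. Training selects among roughly $e^{kN}$ distinguishable message arrays. The usual Lindeberg argument smooths this selection at inverse temperature at least $k$. For $B=1$ it incurs an error of order $k^2/\sqrt d$, so it stops near $k=d^{1/4}$. We have to cover the remaining range up to $k=o(d)$.

## 2. Gaussian equivalence for deep nonlinear networks on the CSBM

For a matrix $Z$ with rows $Z_1,\dots,Z_N$, write
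$$|Z|^2=\frac1N\sum_i\|Z_i\|^2,\qquad |Z|_B^2=\frac1N\sum_i\min(\|Z_i\|,B)^2 .$$
Both quantities satisfy the triangle inequality. We use $\|\cdot\|$ for Euclidean and operator norms and $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

### The two graph models

Fix labels $y\in\{\pm1\}^N$, a homophily parameter $\lambda\in\mathbb R$, and a degree with $\max(1,\lambda^2)\le d\le N/2$. Edges are independent and have probabilities $(d+\lambda\sqrt d\,y_iy_j)/N$. With $\mathsf A$ the adjacency matrix, we compare
$$A^{\rm b}=\frac1{\sqrt d}\Big(\mathsf A-\frac dN\mathbf 1\mathbf 1^\top\Big)\qquad\text{and}\qquad A^{\rm g}=\frac\lambda N yy^\top+G .$$
For undirected graphs, $G$ is a Gaussian orthogonal matrix with off-diagonal variance $1/N$. For directed graphs it has independent $\mathcal N(0,1/N)$ entries. The two matrices are drawn independently.

The CSBM also supplies features $X$ and a training set. We use only that these are independent of the edges given $y$, and we condition on them throughout.

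### Networks

Let $\Theta$ be any parameter set that does not depend on the edges. On a graph operator $A$, a network of depth $L$ computes messages $V^l$, aggregates $Y^l$ and an output $h$:
$$V^l_i=f^l_{\theta,i}(Y^1_i,\dots,Y^{l-1}_i),\qquad Y^l=AV^l,\qquad h(\theta;A)=V^{L+1}.\tag{1}$$
The maps $f^l_{\theta,i}$ may depend in any way on $\theta$, $i$, the features and the training labels. We assume, for all $\theta$ and $l\le L+1$:

- **(A1)** Each $f^l_{\theta,i}$ takes values in $\mathbb R^k$ and is $\Lambda$-Lipschitz.
- **(A2)** Its values have norm at most $B$, where $B\ge1$.
- **(A3)** $N^{-1}\sum_i\|f^l_{\theta,i}(0)\|^2\le\Lambda^2$.

We regard $L$, $\Lambda$ and $\lambda$ as fixed, while $k$, $B$ and $d$ may grow.

The main example is the graph convolution network (GCN) with self-loop strength $c$:
$$H^0=X,\qquad V^l=\operatorname{clip}_B(H^{l-1}W^l),\qquad H^l=\sigma\big((A+cI)V^l+\mathbf 1b_l^\top\big).\tag{2}$$
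Here $\operatorname{clip}_B$ projects each row onto the ball of radius $B$, and $\sigma$ is Lipschitz with $\sigma(0)=0$, for instance ReLU. The assumptions hold if $c$, $|XW^1|$, the $\|b_l\|$, and the $\|W^l\|$ for $l\ge2$ are bounded. The number of features is unrestricted. Clipping has no effect on weights whose messages stay below $B$.

### The equivalence

Put $\varepsilon=\kappa^{1/144}+d/N$.

**Theorem 1.** *Assume (A1)–(A3). Let $\mathcal E$ be any set of pairs $(\theta,h)\in\Theta\times\mathbb R^{N\times k}$ that does not depend on $A^{\rm b}$ or $A^{\rm g}$. There is $C=C(L,\Lambda,\lambda)$ such that, outside an event of probability $C\varepsilon$, all outputs in both models satisfy $|h|\le C$, and the following holds for both orderings $(A,A')$ of $A^{\rm b},A^{\rm g}$.*

*If $(\theta,h(\theta;A))\in\mathcal E$ for some $\theta$, then there is $(\theta',h')\in\mathcal E$ with*
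$$|h(\theta';A')-h'|\le C\varepsilon .$$

The weights $\theta'$ generally differ from $\theta$, since each is adapted to its own matrix.

### Consequences for training and testing

Let $J(\theta,h)\in[0,1]^s$ be a vector of $s$ observables, each $\Lambda$-Lipschitz in $h$ for the norm $|\cdot|$. After truncation and rescaling, examples include the regularized training loss, the test risk, weight norms, and the accuracy smoothed at a fixed margin. In these examples the training and test sets each contain a fixed fraction of the nodes. Define the *landscape*
$$\mathcal S(A)=\{J(\theta,h(\theta;A)):\theta\in\Theta\}.$$

Let also $\mathcal L(\theta,h)\in[0,\infty)$ be a loss with
$$|\mathcal L(\theta,h)-\mathcal L(\theta,h')|\le\Lambda(1+|h|+|h'|)\,|h-h'| .$$
This allows squared error and cross-entropy with any nonnegative regularizer. Given a probability measure $\pi$ on $\Theta$, independent of the edges and making the integrand measurable, set
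$$\mathcal F_\beta(A)=-\frac1{\beta N}\log\int e^{-\beta N\mathcal L(\theta,h(\theta;A))}\pi(d\theta),\qquad \mathcal F_\infty(A)=\inf_\theta\mathcal L(\theta,h(\theta;A)).$$

**Corollary 2.** *Assume (A1)–(A3). With $C=C(L,\Lambda,\lambda,s)$:*

1. *The Hausdorff distance between $\mathcal S(A^{\rm b})$ and $\mathcal S(A^{\rm g})$ is at most $C\varepsilon^{1/(s+1)}$ with probability at least $1-C\varepsilon^{1/(s+1)}$.*
2. *For each $\beta\in[1,\infty]$, we have $|\mathcal F_\beta(A^{\rm b})-\mathcal F_\beta(A^{\rm g})|\le C\varepsilon$ with probability at least $1-C\sqrt\varepsilon$.*

Take the observables to be the training objective and the test risk, and let $\varepsilon\to0$. Every near-minimizer in one model is then matched by a near-minimizer in the other with nearly the same test risk. In particular, suppose all $o(1)$-minimizers in the Gaussian model have test risk tending to $R$. Then so do all $o(1)$-minimizers on the graph. A learning curve computed in this sense for the Gaussian model is exact for the graph.

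### The threshold is sharp

**Theorem 3.** *Fix $\lambda\ne0$, a limiting training ratio $\tau\in(0,1)$, and $\kappa_0\in(0,1]$. Suppose $d\to\infty$, $d/N\to0$ and $kB^2\ge\kappa_0d$. There are constants $\Lambda,\gamma>0$ and a network with $L=2$ and $\Theta=[-1,1]$, satisfying (A1)–(A3), with the following property.*

*For large $N$, with probability at least $1/2$, the network trained by least squares on $A^{\rm b}$ has test mean squared error at least $\gamma$ below that of every parameter value on $A^{\rm g}$.*

For normalized messages, $B=O(1)$, equivalence therefore holds throughout the class exactly when $k=o(d)$. Taking $k=1$ shows that some bound on the messages is necessary.

## 3. Homophily, heterophily and self-loops in nonlinear GCNs

The degree does not appear in $A^{\rm g}$. As long as $\varepsilon\to0$, the graph therefore affects the landscape only through $\lambda$.

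The Gaussian model also has a symmetry that a binary matrix lacks. Shi et al. [1] found that negative self-loops help a linear GCN under heterophily, and they observed the same effect in ReLU networks. The following statement holds at every fixed depth.

**Corollary 4.** *Consider the GCN (2) under (A1)–(A3), with $\varepsilon\to0$. Suppose $\Theta$ and the observables are invariant under $(W^1,\dots,W^L)\mapsto(-W^1,\dots,-W^L)$. Then the landscapes on binary graphs with parameters $(\lambda,c)$ and $(-\lambda,-c)$ have Hausdorff distance tending to zero in probability.*

*Proof.* Clipping is odd. Negating $A$, $c$ and $W^1,\dots,W^L$ therefore leaves every $H^l$ and the output unchanged. If $A^{\rm g}$ has parameter $\lambda$, then $-A^{\rm g}$ has parameter $-\lambda$. Apply Corollary 2 twice. ∎

Whatever a positive self-loop gains on a homophilic graph, the opposite self-loop gains on the matching heterophilic graph. In this regime, any asymptotic disadvantage of heterophily comes from keeping the sign of $c$ fixed. With $c=0$ there is none.

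## 4. Discussion

### Earlier work on GNNs and random graphs

The replica analyses [1, 3, 4] concern linear propagation with one trained layer. Convergence results such as [6] allow nonlinear layers, but they describe a regime where the graph can be replaced by its expectation. Here the fluctuation of the graph contributes at leading order. See [5] for a recent survey of generalization theory for GNNs.

### Earlier universality results

Comparison of smoothed extrema is a standard tool for spin glasses [7, 8]. It has connected sparse and Gaussian models for mutual information [9, 10] and for extremal cuts [11].

Two results are closest to ours. Dandi, Gamarnik and Zdeborová [13] prove sparse–dense universality for a nonlinear constraint on the local fields of scalar spins. Montanari and Sen [12] handle vector spins of unbounded dimension, for an objective linear in the matrix, using a Grothendieck-type inequality. Theorem 5 below allows arbitrary joint constraints on spins and fields, up to the optimal dimension.

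Universality for approximate message passing [14] concerns a prescribed iteration. Universality for empirical risk minimization [15, 16] concerns independent samples. The combination $kB^2/d$ matches, up to a logarithm, the Wasserstein central limit theorem for $d$ independent bounded vectors [17]. To our knowledge, no earlier result establishes adjacency equivalence uniformly over the weights of a deep nonlinear GNN.

Several ideas in the proof have known sources. Describing a matrix $\Xi$ by the pairs $(V,\Xi V)$ is the viewpoint of action convergence [18]. Separating light from heavy pairs goes back to Kahn and Szemerédi [19]. We treat the heavy pairs with Maurey's sampling argument [20] and Grothendieck's inequality [21]. Our nested free energy has the form of the Parisi recursion [22], although no replica calculation is used.

### Limitations

We center the adjacency matrix and bound the messages, so Theorem 1 is not literally the conjecture of [1]. Centering changes each aggregate by a vector common to all nodes. If $B=O(1)$ and the biases in (2) are free and unpenalized, the biases absorb that vector, and the landscape statement applies to $\mathsf A/\sqrt d$ too.

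The results concern attainable outcomes, global near-minimizers and free energies. They do not say that a given optimizer follows the same trajectory in both models. General edge attention is outside (1). Sharpness refers to the class of networks, and a particular architecture may remain universal at larger width. The exponent $1/144$ is not optimized.

## 5. Equivalence via a hierarchy of temperatures

In this section and Appendices A and B, constants are absolute. Let $1\le d\le N$, and let $\mathsf A$ be the adjacency matrix of any undirected random graph without loops whose edges are independent with probabilities at most $d/N$. Put $\Xi^{\rm b}=(\mathsf A-\mathbb E\mathsf A)/\sqrt d$. Let $\Xi^{\rm g}$ be the centered symmetric Gaussian matrix with independent upper entries of the same variances. These variances are at most $1/N$.

Call a matrix $V$ with $N$ rows *admissible* if $|V|\le1$ and $\max_i\|V_i\|\le B$.

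**Theorem 5.** *Let $\mathcal T$ be any deterministic set of pairs $(V,Y)$ of $N\times k$ matrices with $V$ admissible. Put $\eta=(kB^2/d)^{1/144}$. Under any coupling, outside an event of probability $C\eta$, the following holds for both orderings $(\Xi,\Xi')$ of $\Xi^{\rm b},\Xi^{\rm g}$.*

*If $\Xi V=Y$ for some $(V,Y)\in\mathcal T$, then $|\Xi'V'-Y'|_B\le\eta$ for some $(V',Y')\in\mathcal T$.*

The directed version follows, with other constants. Regard a directed graph as a bipartite graph on $2N$ vertices and pad $V$ and $Y$ with zeros.

We may assume that $\kappa=kB^2/d$ is below a small absolute constant, since the statement is otherwise trivial. In particular $B^2\le d$. The operator norm of $\Xi^{\rm b}$ can diverge, but the following bound is enough.

**Lemma 6.** *On an event $\Omega$ of probability at least $1-C/d$, both matrices satisfy $|\Xi V|\le C|V|+d^{-1}\max_i\|V_i\|$ for all $V$.*

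On $\Omega$ an exact solution has $|Y|\le C_0$. We discard all other pairs from $\mathcal T$, and we may assume that some pairs remain.

### Splitting the messages by variance

Multiplying $V$ and $Y$ on the right by the same orthogonal matrix changes neither the hypothesis nor the conclusion. We may thus assume that every $V^\top V/N$ is diagonal with nonincreasing entries. Its trace is at most one, so its $j$th entry is at most $1/j$.

Define
$$r_1=1,\qquad a_m=\Big(\frac d{r_mB^2}\Big)^{1/24},\qquad r_{m+1}=a_mr_m ,$$
and let $K$ be the last index with $r_K\le k$. For $m\le K$ we have $a_m\ge\kappa^{-1/24}$ and $a_{m+1}=a_m^{23/24}$. Since $\kappa$ is small,
$$a_{m+1}\le a_m/2,\qquad r_{m+1}\ge4r_m .\tag{3}$$

Let $V_{(m)}$ and $Y_{(m)}$ consist of the columns with index in $[r_m,r_{m+1})$. These blocks have at most $a_mr_m$ columns, and $\|V_{(m)}\|^2\le N/r_m$. Set
$$\|Z\|_*=\sup_{U\text{ admissible}}\frac{\langle U,Z\rangle}N,\qquad \Delta(\Xi)=\inf_{(V,Y)\in\mathcal T}\sum_{m\le K}\|\Xi V_{(m)}-Y_{(m)}\|_* .$$
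The matrix $U=\operatorname{clip}_B(Z)/\max(1,|Z|_B)$ has admissible column blocks. Testing against it gives
$$\min(|Z|_B,|Z|_B^2)\le\sum_m\|Z_{(m)}\|_* .\tag{4}$$

### Bounding the influence of an edge

For block $m$, consider three sets: the admissible $U$, the admissible $V$ with $\|V\|^2\le N/r_m$, and the $Y$ with $|Y|\le C_0$. Inside each choose a $1/a_m$-net for the norm $|\cdot|$. By the volume bound, the product of the three cardinalities is at most
$$(1+2C_0a_m)^{3Na_mr_m}\le\exp(r_ma_m^2N).\tag{5}$$
Call the first net $\mathcal U_m$. Rounding each pair in $\mathcal T$ blockwise produces a finite set $\mathcal Z$ of sequences $z=(z_1,\dots,z_K)$, where $z_m=(V_{(m)},Y_{(m)})$.

The coefficient of $\Xi_{ij}$ in $\langle U,\Xi V_{(m)}\rangle$ has root mean square at most $r_m^{-1/2}$. Individual coefficients can be much larger. The next lemma removes them, uniformly over the nets.

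**Lemma 7.** *Let $r\ge1$ and $a\ge2$ satisfy $d/(rB^2)=a^{24}$. Let $\mathcal P$ be a set of at most $\exp(ra^2N)$ admissible pairs $(U,V)$ with $\|V\|^2\le N/r$. There are deterministic $N\times N$ matrices $Q(U,V)$ with*
$$|Q_{ij}|\le\min\big(|\langle U_i,V_j\rangle|,\rho\big),\qquad\rho=2Ba^4/\sqrt r,$$
*such that for both ensembles*
$$\mathbb E\max_{(U,V)\in\mathcal P}\frac{|\langle\Xi,UV^\top-Q(U,V)\rangle|}N\le Ca^{-1/2}.$$

Apply this in each block, obtaining $Q_m$ and $\rho_m$. Define
$$\ell_m(U,z_m)=\langle\Xi,Q_m(U,V_{(m)})\rangle-\langle U,Y_{(m)}\rangle,\qquad D(\Xi)=\frac1N\min_{z\in\mathcal Z}\sum_m\max_{U\in\mathcal U_m}\ell_m(U,z_m).$$
On $\Omega$, rounding $U$, $V$ and $Y$ changes the $m$th term by at most $C/a_m$. This uses Lemma 6 and $B/d\le1/a_m$. Lemma 7 and (3) then give
$$\mathbb E\big[\,|\Delta(\Xi)-D(\Xi)|\,\mathbf 1_\Omega\big]\le C\sum_ma_m^{-1/2}\le C\kappa^{1/48}.\tag{6}$$

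### One temperature for each block

Let $\beta_m=r_ma_m^3$. Starting from $\Phi_K=0$, define functions on the prefixes of sequences in $\mathcal Z$ by
$$\begin{aligned}\Psi_m(z_{\le m})&=\frac1{\beta_m}\log\sum_{U\in\mathcal U_m}e^{\beta_m[\ell_m(U,z_m)+\Phi_m(z_{\le m})]},\\ \Phi_{m-1}(z_{<m})&=-\frac1{\beta_m}\log\sum_{z_m}e^{-\beta_m\Psi_m(z_{\le m})}.\end{aligned}\tag{7}$$
The second sum runs over the allowed continuations of the prefix. Write $\Phi=\Phi_0$.

Replacing every soft extremum in (7) by the exact one gives $ND$. By (5), each replacement at stage $m$ costs at most $N/a_m$. Hence
$$|\Phi/N-D|\le2\sum_ma_m^{-1}\le C\kappa^{1/24}.\tag{8}$$

Blocks with large variance have little entropy and are smoothed at high temperature. Blocks with much entropy need low temperature, but they depend only weakly on each edge. This balance gives the comparison.

**Lemma 8.** $\ \mathbb E|\Phi(\Xi^{\rm b})-\Phi(\Xi^{\rm g})|\le CN\kappa^{1/12}$.

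*Proof of Theorem 5.* Equations (6) and (8) and Lemma 8 give
$$\mathbb E\big[\,|\Delta(\Xi^{\rm b})-\Delta(\Xi^{\rm g})|\,\mathbf 1_\Omega\big]\le C\kappa^{1/48}=C\eta^3 .$$
By Markov's inequality, outside an event of probability $C\eta$, the event $\Omega$ holds and the difference is below $\eta^2$. An exact solution for $\Xi$ gives $\Delta(\Xi)=0$, and hence $\Delta(\Xi')<\eta^2$. Now apply (4). ∎

## 6. Conclusion

For Lipschitz networks of fixed depth on the centered sparse CSBM, with bounded messages, the Gaussian substitution survives nonlinearity and nonconvex training whenever $kB^2=o(d)$. Beyond that range it can fail. Computing learning curves in the equivalence regime is therefore a question about a Gaussian matrix. It remains open whether minimizers of standard losses for unclipped ReLU networks always avoid the large messages that can reveal the binary graph.

## References

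1. C. Shi, L. Pan, H. Hu, I. Dokmanić. Homophily modulates double descent generalization in graph convolution networks. arXiv:2212.13069.
2. Y. Deshpande, S. Sen, A. Montanari, E. Mossel. Contextual stochastic block models. *NeurIPS* (2018).
3. O. Duranthon, L. Zdeborová. Asymptotic generalization error of a single-layer graph convolutional network. arXiv:2402.03818.
4. O. Duranthon, L. Zdeborová. Statistical physics analysis of graph neural networks: Approaching optimality in the contextual stochastic block model. arXiv:2503.01361.
5. N. Ayday, M. Sabanayagam, D. Ghoshdastidar. Different statistical perspectives for understanding generalisation in graph neural networks. arXiv:2605.25452.
6. N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS* (2020).
7. P. Carmona, Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* (2006).
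8. S. Chatterjee. A simple invariance theorem. Preprint (2005).
9. S. B. Korada, A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory* (2011).
10. Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* (2017).
11. A. Dembo, A. Montanari, S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.* (2017).
12. A. Montanari, S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. *STOC* (2016).
13. Y. Dandi, D. Gamarnik, L. Zdeborová. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. Preprint (2023).
14. T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.* (2024).
15. H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory* (2023).
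16. A. Montanari, B. Saeed. Universality of empirical risk minimization. *COLT* (2022).
17. A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Relat. Fields* (2018).
18. Á. Backhausz, B. Szegedy. Action convergence of operators and graphs. *Canad. J. Math.* (2022).
19. J. Friedman, J. Kahn, E. Szemerédi. On the second eigenvalue of random regular graphs. *STOC* (1989).
20. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* (1981).
21. G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* (2012).
22. D. Panchenko. *The Sherrington–Kirkpatrick Model.* Springer (2013).
23. C. M. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Struct. Algorithms* (2017).
24. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press (2018).
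25. C. J. Maddison, D. Tarlow, T. Minka. A* sampling. *NeurIPS* (2014).

## Appendix A. Operator bound and truncation

### A.1 Proof of Lemma 6

A centered symmetric Gaussian matrix with independent upper entries of variance at most $1/N$ has norm at most $C$ with probability at least $1-Ce^{-N}$ [24, Section 4.4]. This settles $\Xi^{\rm g}$.

For the graph we use [23, Theorem 1.1], which states the following with probability at least $1-1/N$. If one deletes the edges incident to any set of at most $10N/d$ vertices, and the resulting graph $\mathsf A'$ has maximum degree $d'$, then $\|\mathsf A'-\mathbb E\mathsf A\|\le C(\sqrt d+\sqrt{d'})$.

Delete the edges at vertices of degree above $2d$, and let $n_i$ count the deleted edges at $i$. Then $n_i=0$ unless $i$ or one of its neighbors has degree above $2d$. By Chernoff's bound this has probability at most $Cde^{-cd}$. Since $n_i\le\deg i$ and $\mathbb E(\deg i)^4\le Cd^4$, Cauchy–Schwarz gives $\mathbb En_i^2\le C/d^2$.

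Thus $N^{-1}\sum_in_i^2\le1/d$ with probability at least $1-C/d$. In that case at most $N/d$ vertices have degree above $2d$, so the cited bound applies. The deleted edges contribute
$$|(\mathsf A-\mathsf A')V|/\sqrt d\le d^{-1}\max_i\|V_i\|.\qquad∎$$

### A.2 A maximal inequality

Write $\operatorname{av}$ for the average over all $N^2$ entries. For $t>0$ put
$$R_t(Q)=t\operatorname{av}\big(Q_{ij}^2e^{2t|Q_{ij}|/\sqrt d}\big).$$
For both ensembles and every finite deterministic family $\mathcal Q$,
$$\mathbb E\max_{Q\in\mathcal Q}\Big(\frac{|\langle\Xi,Q\rangle|}N-R_t(Q)\Big)_+\le\frac{\log(1+2|\mathcal Q|)}{tN}.\tag{9}$$

To see this, let $\varphi(x)=x^2e^x/2$. In both ensembles
$$\log\mathbb Ee^{x\sqrt d\,\Xi_{ij}}\le(d/N)\varphi(|x|).$$
Apply this with $x=\pm t(Q_{ij}+Q_{ji})/\sqrt d$, sum over $i<j$, and use the convexity of $\varphi$ on $[0,\infty)$. The result is $\log\mathbb Ee^{\pm t\langle\Xi,Q\rangle}\le tNR_t(Q)$. Bounding the maximum by a sum of exponentials and applying Jensen's inequality gives (9).

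### A.3 Proof of Lemma 7

Fix $(U,V)\in\mathcal P$. Put $u_i=\lfloor\|U_i\|\rfloor+1$ and $v_j=\lfloor\|V_j\|\rfloor+1$. These are positive integer vectors with $|u|,|v|\le2$ and entries at most $2B$. Each has entry sum at most $2N$, so there are at most $4^N$ possibilities for each.

The dual form of Grothendieck's inequality says that a matrix of inner products between vectors in a Euclidean unit ball lies in $K_G$ times the convex hull of the rank-one sign matrices, where $K_G<2$ [21]. Hence there are random vectors $\sigma,\sigma'\in\{\pm1\}^N$ with
$$\langle U_i,V_j\rangle=2u_iv_j\,\mathbb E[\sigma_i\sigma'_j].\tag{10}$$

Call $(i,j)$ a *hub pair* if $u_i>a$ and $v_j>a$. Let $P$ be $UV^\top$ with the hub pairs set to zero, and let $Q(U,V)$ be $P$ clipped entrywise to $[-\rho,\rho]$. We bound the two discarded parts separately.

**Hub pairs.** By (10), $UV^\top-P$ is twice an average of matrices $\tilde u\tilde v^\top$. Here $\tilde u,\tilde v$ are integer vectors with $|\tilde u|,|\tilde v|\le2$, whose nonzero entries have modulus in $(a,2B]$. Let a superscript restrict the moduli of the entries. Then
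$$\tilde u\tilde v^\top=\sum_{\alpha}\Big[\tilde u^{(\alpha,2\alpha]}(\tilde v^{>\alpha})^\top+\tilde u^{>2\alpha}(\tilde v^{(\alpha,2\alpha]})^\top\Big],$$
where $\alpha=a,2a,4a,\dots$ runs over values below $2B$.

We count the integer vectors $x$ with $\|x\|^2\le4N$ whose nonzero entries exceed $\alpha$ in modulus. Weighting each by $e^{-\alpha^{-3/2}\|x\|^2}$ shows that their number is at most
$$e^{4N\alpha^{-3/2}}\Big(1+2\sum_{n>\alpha}e^{-n^2\alpha^{-3/2}}\Big)^N\le e^{CN\alpha^{-3/2}}.$$

Each of the two matrices at scale $\alpha$ has mean square at most $16$ and entries at most $4\alpha B$. For $t=1/\alpha$ it therefore has $R_t\le C/\alpha$. Since $\alpha^2\le4N$, inequality (9) bounds the expected maximal contribution of this scale by $C\alpha^{-1/2}$. Summing over scales gives $Ca^{-1/2}$.

**Large entries of $P$.** Put $w_{ij}=u_iv_j$ off the hub pairs and $w_{ij}=0$ on them. With $b=2aB$,
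$$w_{ij}\le b,\qquad\operatorname{av}w_{ij}^2\le16,\qquad\operatorname{av}P_{ij}^2\le1/r .$$
Let $n_*$ be the least power of two that is at least $ra^2$. For $n=1,2,4,\dots,n_*$, let $P^{(n)}$ be an average of $n$ independent copies of the matrix $(2w_{ij}\sigma_i\sigma'_j)$, drawn independently of $\Xi$. Put $P^{(2n_*)}=P$. Define
$$\alpha_n=\max\{a,(r/n)^{1/4}\},\qquad s_n=b\alpha_n^3/\sqrt r .$$
For $n\le n_*$ these satisfy
$$s_n\ge\frac{b\alpha_n}{\sqrt n},\qquad0\le s_n-s_{2n}\le\frac{b\alpha_n}{\sqrt n},\qquad b\alpha_n^2\sqrt{n/d}\le2\sqrt2\,a^{-8}\le1.\tag{11}$$
The first inequality also holds at $2n_*$, and $\alpha_{2n}\ge2^{-1/4}\alpha_n$.

Let $g_s(x)=\operatorname{sign}(x)(|x|-s)_+$, applied entrywise. The entries of $P^{(1)}$ have modulus at most $2b\le s_1$, and $s_{2n_*}=\rho$. Therefore
$$P-Q(U,V)=g_\rho(P)=\sum_{n\le n_*}E^{(n)},\qquad E^{(n)}=g_{s_{2n}}(P^{(2n)})-g_{s_n}(P^{(n)}).$$
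Over all pairs in $\mathcal P$ and all choices of signs, $E^{(n)}$ takes at most $e^{CnN}$ values. Indeed, it is determined by $u$, $v$ and $O(n)$ sign vectors, together with $(U,V)$ when $n=n_*$.

Fix an entry and set $\xi=|P^{(n)}_{ij}-P_{ij}|+|P^{(2n)}_{ij}-P_{ij}|$. By Hoeffding's inequality, $\xi$ has sub-Gaussian norm at most $Cw_{ij}/\sqrt n$. There are two cases.

- If $|P_{ij}|>s_{2n}/2$, then $|E^{(n)}_{ij}|\le\xi+b\alpha_n/\sqrt n$. The fraction of such entries is at most $4/(rs_{2n}^2)\le C/(b^2\alpha_n^6)$.
- Otherwise $|E^{(n)}_{ij}|\le\xi\,\mathbf 1\{\xi>s_{2n}/2\}$, where $s_{2n}/2\ge c\,w_{ij}\alpha_n/\sqrt n$.

Choose $t=n\alpha_n$. By (11), in both cases $2t|E^{(n)}_{ij}|/\sqrt d\le2+2\xi\sqrt n/b$. Averaging over the signs gives
$$\mathbb E_\sigma R_t(E^{(n)})\le Cn\alpha_n\Big(\frac{b^2\alpha_n^2}n\cdot\frac1{b^2\alpha_n^6}+\frac{\operatorname{av}w_{ij}^2}n\,e^{-c\alpha_n^2}\Big)\le\frac C{\alpha_n^3}.$$

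Let $Z_n(\Xi)$ be the maximum in (9) over all possible values of $E^{(n)}$. It depends on neither $(U,V)$ nor the signs, and $\mathbb EZ_n\le C/\alpha_n$. Averaging the telescoping identity over the signs yields, simultaneously for all pairs in $\mathcal P$,
$$\frac{|\langle\Xi,g_\rho(P)\rangle|}N\le\sum_n\big(Z_n(\Xi)+C\alpha_n^{-3}\big).$$
The terms $1/\alpha_n$ with $n\le r/a^4$ form a geometric series with sum $O(1/a)$. There are $O(\log a)$ other terms, each equal to $1/a$. The expected maximum is thus at most $C(\log a)/a\le Ca^{-1/2}$. ∎

## Appendix B. Comparison of the nested free energies

We prove Lemma 8. The normalized summands in (7) are transition probabilities for a random path $(z_1,U_1,\dots,z_K,U_K)$. Write $\mathsf E$ for expectation over this path with the matrix fixed.

Fix a pair $e=\{i,j\}$, and let primes denote derivatives in $\Xi_{ij}=\Xi_{ji}$. Put
$$T_m(e)=\sum_{l\ge m}\ell_l'=\sum_{l\ge m}\big[(Q_l)_{ij}+(Q_l)_{ji}\big].$$
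By (3), $\rho_{m+1}\le\rho_m/2$. Also $\operatorname{av}(Q_l)_{ij}^2\le1/r_l$. Minkowski's inequality and (3) give, on every path,
$$|T_m(e)|\le4\rho_m,\qquad\sum_eT_m(e)^2\le8N^2/r_m .\tag{12}$$

**Derivatives.** Consider $F=\beta^{-1}\log\sum_ce^{\beta F_c}$, with $\beta$ of either sign. Under the associated distribution of $c$,
$$\begin{aligned}F'&=\mathrm E F_c',\qquad F''=\mathrm EF_c''+\beta\operatorname{Var}F_c',\\ F'''&=\mathrm EF_c'''+3\beta\operatorname{Cov}(F_c',F_c'')+\beta^2\,\mathrm E(F_c'-\mathrm EF_c')^3 .\end{aligned}$$

Let $F$ now be any of $\Phi_{m-1}$, $\Psi_m$ and $\ell_m+\Phi_m$. The first identity shows, by backward induction, that $F'$ is a conditional expectation of $T_m(e)$ given the path so far. In particular $|F'|\le4\rho_m$. The second identity then gives
$$\mathsf E|F''|\le2\sum_{l\ge m}\beta_l\,\mathsf ET_l(e)^2 .$$
Iterating the third identity from the root gives
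$$|\Phi'''|\le C\,\Gamma_e,\qquad\Gamma_e=\sum_{m\le l}\beta_m\rho_m\beta_l\,\mathsf ET_l(e)^2 .$$

Our choices give $\beta_m\rho_m/\sqrt d=2a_m^{-5}$ and $\beta_l/r_l=a_l^3$. By (3) and (12), for every matrix,
$$\sum_e\Gamma_e\le CN^2\sqrt d\sum_ma_m^{-5}\sum_{l\ge m}a_l^3\le CN^2\sqrt d\,\kappa^{1/12}.\tag{13}$$

The logarithm of the probability of a path has derivative at most $16\sum_m\beta_m\rho_m\le C\sqrt d$ in modulus. Changing entry $e$ by at most $2/\sqrt d$ therefore changes $\Gamma_e$ by at most a constant factor.

**Means.** To compare expectations we may take the matrices independent. Let $\Xi_t=\sqrt t\,\Xi^{\rm b}+\sqrt{1-t}\,\Xi^{\rm g}$, and let $\nu_e$ be the variance of entry $e$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\Phi(\Xi_t)=\frac1{2\sqrt t}\sum_e\mathbb E\big[\Xi^{\rm b}_e\,\partial_e\Phi(\Xi_t)-\sqrt t\,\nu_e\,\partial_e^2\Phi(\Xi_t)\big].$$

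For a centered variable $x$ of variance $\nu$, Taylor's formula gives
$$|\mathbb E[x\phi(x)]-\nu\,\mathbb E\phi'(x)|\le\tfrac32\,\mathbb E|x|^3\sup|\phi''| ,$$
with the supremum over the convex hull of the range of $x$. Apply this to $x=\Xi^{\rm b}_e$ and $\phi=\partial_e\Phi(\Xi_t)$, conditionally on all other variables. We have $|x|\le1/\sqrt d$ and $\mathbb E|x|^3\le1/(N\sqrt d)$.

By the stability of $\Gamma_e$, the supremum is at most $Ct\,\Gamma_e(\Xi_t)$, whatever value $x$ takes. All the error terms are now evaluated at the same matrix, so (13) applies. Integrating over $t$ gives
$$|\mathbb E\Phi(\Xi^{\rm b})-\mathbb E\Phi(\Xi^{\rm g})|\le CN\kappa^{1/12}.$$

**Fluctuations.** We have $|\partial_e\Phi|\le4\rho_1$. In both ensembles the Efron–Stein inequality gives
$$\operatorname{Var}(\Phi/N)\le8\rho_1^2/N=32B^2a_1^8/N\le32a_1^{-16}\le32\kappa^{2/3},$$
where we used $N\ge d=B^2a_1^{24}$. Together with the comparison of means, this proves the lemma under any coupling. ∎

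## Appendix C. From matrices to networks

Constants now depend on $L$, $\Lambda$ and $\lambda$. We may assume that $\varepsilon$ is small.

### C.1 Proof of Theorem 1

The edge probabilities are at most $2d/N$, so we use Section 5 with degree parameter $2d$. With $S=\lambda yy^\top/N$, write
$$A^\bullet=S+\sqrt2\,\Xi^\bullet+R^\bullet,\qquad\bullet\in\{\rm b,g\}.$$
Here $R^{\rm b}$ is diagonal and has norm $O(d^{-1/2})$.

We obtain $\sqrt2\,\Xi^{\rm g}$ by rescaling the off-diagonal entries of $G$ by factors $1+O(d^{-1/2}+d/N)$, so that the variances match. The Gaussian norm bound in A.1 controls the off-diagonal part of $R^{\rm g}$. A union bound shows that its diagonal entries are at most $N^{-1/4}$ with probability $1-C/N$.

Thus, outside an event of probability $C\varepsilon$, both remainders have norm at most $C\varepsilon$. By Lemma 6, both graph operators then satisfy
$$|AV|\le C|V|+C\varepsilon\qquad\text{whenever }\max_i\|V_i\|\le2B.\tag{14}$$

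Assumptions (A1) and (A3) give $|V^l|\le\Lambda+\Lambda\sum_{j<l}|Y^j|$. By (14) and induction, every run of the network has $|h|\le C$ and $|V|\le C_1$, where $V=[V^1\cdots V^L]$. Take $C_1\ge\sqrt L$, so that $V/C_1$ is admissible.

Define a *trace* to be a parameter $\theta$ together with arbitrary matrices $Y=[Y^1\cdots Y^L]$, such that the messages computed by the first equation of (1) satisfy $|V|\le C_1$ and $(\theta,V^{L+1})\in\mathcal E$. This definition does not involve the graph. Let $\mathcal T$ consist of all pairs $(V/C_1,Z)$ for which $V$ comes from a trace $(\theta,Y)$ and
$$|\sqrt2\,C_1Z-(Y-SV)|\le C_2\varepsilon .$$

Suppose $(\theta,h(\theta;A))\in\mathcal E$. The run on $A$ is a trace. For $C_2$ large enough, the bound on the remainder gives $(V/C_1,\Xi V/C_1)\in\mathcal T$. Apply Theorem 5 with width $Lk$. Outside a further event of probability $C\varepsilon$, it supplies a trace $(\theta',Y)$ whose messages satisfy
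$$|A'V^l-Y^l|_B\le C\varepsilon\qquad(l\le L).$$

Run the network with parameter $\theta'$ on $A'$, obtaining $\tilde V^l$ and $\tilde Y^l$. By (A1) and (A2),
$$\|\tilde V_i^l-V_i^l\|\le\min\Big(2B,\ \Lambda\sum_{j<l}\|\tilde Y^j_i-Y^j_i\|\Big),$$
so $|\tilde V^l-V^l|\le C\sum_{j<l}|\tilde Y^j-Y^j|_B$. By (14),
$$|\tilde Y^l-Y^l|_B\le|A'(\tilde V^l-V^l)|+|A'V^l-Y^l|_B\le C|\tilde V^l-V^l|+C\varepsilon .$$
Since $\tilde V^1=V^1$, induction gives $|\tilde V^{L+1}-V^{L+1}|\le C\varepsilon$. Take $h'=V^{L+1}$. ∎

### C.2 Proof of Corollary 2

**Landscapes.** Cover $[0,1]^s$ by $O(\delta^{-s})$ cubes of side $\delta=\varepsilon^{1/(s+1)}$. Apply Theorem 1 to the preimage of each cube under $J$. The total failure probability is at most $C\varepsilon\delta^{-s}=C\delta$. Otherwise, every cube that meets one landscape is within $C\varepsilon$ of the other.

**Optimal loss.** Apply Theorem 1 to $\mathcal E=\{\mathcal L<x\}$. The outputs are bounded on its good event, so $\mathcal L$ is Lipschitz there. By independence, for every $x$,
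$$\mathbb P(\mathcal F_\infty(A)<x)\;\mathbb P(\mathcal F_\infty(A')>x+C\varepsilon)\le C\varepsilon .$$
Let $x_0=\inf\{x:\mathbb P(\mathcal F_\infty(A)<x)\ge\sqrt\varepsilon\}$. Then $\mathcal F_\infty(A)\ge x_0-\varepsilon$ with probability at least $1-\sqrt\varepsilon$. Taking $x=x_0+\varepsilon$ above gives $\mathcal F_\infty(A')\le x_0+C\varepsilon$ with probability at least $1-C\sqrt\varepsilon$. Now exchange $A$ and $A'$. This argument applies equally to any loss that is bounded below.

**Positive temperature.** We use the Poisson representation of a partition function [25]. Let $\theta_1,\theta_2,\dots$ be independent samples from $\pi$, and let $t_1<t_2<\cdots$ be an independent unit-rate Poisson process. Given $A$, the variable $\inf_nt_ne^{\beta N\mathcal L(\theta_n,h(\theta_n;A))}$ is exponential with rate $e^{-\beta N\mathcal F_\beta(A)}$. Hence
$$\inf_n\Big[\mathcal L(\theta_n,h(\theta_n;A))+\frac{\log t_n}{\beta N}\Big]=\mathcal F_\beta(A)+\frac{\log E_A}{\beta N},$$
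where $E_A$ is a standard exponential variable.

Condition on the $(\theta_n,t_n)$ and apply the previous paragraph, with $n$ as the parameter. Since $\beta\ge1$, the last term exceeds $\varepsilon$ in modulus with probability at most $2e^{-\varepsilon N}\le C\varepsilon$. ∎

## Appendix D. Failure above the threshold

We prove Theorem 3. Choose $k'\le k$ and $1\le B'\le B$ with $k'B'^2/d\to\kappa_0$. Fix $k'$ disjoint groups of $n=\lfloor N/(k'B'^2)\rfloor$ nodes, and note that $n\to\infty$.

In the first layer, the nodes of group $g$ send $B'$ times the $g$th basis vector, and all other nodes send zero. In the second layer, training nodes send their label in one channel, and test nodes send zero. We treat this channel, its aggregate $Y^2$, and the output as scalars. Define
$$\mathbb L=B'\sqrt{k'/d}\,\big(\mathbb Z-dn/N\big),\qquad\zeta_i=\frac1{k'}\sum_{g\le k'}\operatorname{dist}\big(\sqrt{k'}\,Y^1_{ig},\mathbb L\big),$$
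$$h_i=\theta\,(1-\zeta_i/\delta)_+\tanh(Y^2_i),$$
with $\delta>0$ chosen below. By Cauchy–Schwarz, $\zeta_i$ is $1$-Lipschitz in $Y_i^1$. So (A1)–(A3) hold with $\Lambda=1+1/\delta$.

**The binary graph.** Neighbor counts are integers, so $\zeta_i=0$ and $h_i=\theta\tanh(Y^2_i)$. With $Z$ standard normal, put
$$m=\mathbb E\tanh(\lambda\tau+\sqrt\tau Z)\ne0,\qquad q=\mathbb E\tanh^2(\lambda\tau+\sqrt\tau Z)\le1 .$$

In the Gaussian model, $Y^2$ is normal with mean $(\lambda\tau+o(1))y$. Its covariance is $(\tau+o(1))I$ plus a matrix of rank at most one and bounded norm. The averages of $y_i\tanh(Y_i^2)$ and $\tanh^2(Y_i^2)$, over either the training or the test set, therefore tend to $m$ and $q$.

Apply Corollary 2 to the width-one network that computes only $\tanh(Y^2)$, for which $B=1$. It transfers these four limits to $A^{\rm b}$. On the graph, the training and test errors thus converge in probability to $1-2\theta m+\theta^2q$, uniformly in $\theta\in[-1,1]$. At $\theta=m$ this limit is at most $1-m^2$. The trained network has test error at most $1-m^2+o_{\mathbb P}(1)$.

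**The Gaussian matrix.** Each $\sqrt{k'}\,Y^1_{ig}$ is normal with variance tending to one. The spacing of $\mathbb L$ tends to $\sqrt{\kappa_0}$. So this variable lies within $2\delta$ of $\mathbb L$ with probability at most $C\delta/\sqrt{\kappa_0}$.

If $\zeta_i<\delta$, at least half of these $k'$ events occur. Markov's inequality gives $\mathbb P(\zeta_i<\delta)\le2C\delta/\sqrt{\kappa_0}$. Applying it again, we can fix $\delta$ so small that, with probability at least $0.9$, at most a fraction $m^2/2$ of the test nodes have $\zeta_i<\delta$.

Every other test node has $h_i=0$ for all $\theta$. The test error is then at least $1-m^2/2$ for every parameter value. The theorem follows with $\gamma=m^2/3$. ∎
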